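# Conjunctive Regular Path Queries with Inexact Backreferences

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Schmid's conjunctive xregex path queries (CXRPQs), a reference to a string variable repeats its content exactly. We determine how far the complexity results for these queries extend if a reference may match up to a reflexive relation on letters, for example case-insensitively. We classify Boolean evaluation for every set Θ of such relations that contains equality, over every alphabet with at least two letters.

If Θ is a chain of $d+1$ equivalence relations, evaluation is $d$-ExpSpace-complete, unless the chain ends in the equal-length relation, in which case it is $d$-NExpTime-complete. In both cases, one fixed single-edge query is hard. For every other Θ, there are $d$-ExpSpace-hard fixed queries for all $d$, and the combined complexity is Tower-complete. In particular, over three letters, a fixed query with two variables and one case-insensitive reference is ExpSpace-complete.

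Schmid's bounds for variable-star free queries (NL in data complexity, ExpSpace in combined complexity) hold for every Θ. The ExpSpace bound is optimal whenever Θ contains a relation other than equality and equal length.

## 1 Introduction

A conjunctive regular path query (CRPQ) constrains each path of a graph pattern by a regular expression, but it cannot compare the labels of different paths. Two extensions address this. The extended CRPQs (ECRPQs) of Barceló, Libkin, Lin and Wood [2] compare a fixed number of paths by regular relations. The CXRPQs of Schmid [7] use string variables: $\mathsf{x}\{\alpha\}$ stores the word matched by $\alpha$, and a reference $\mathsf{x}$ repeats it. References may occur under a star, so CXRPQs compare an unbounded number of paths, but only for equality.

Schmid shows that a fixed CXRPQ can be PSpace-hard to evaluate [7, Theorem 1]. For *variable-star free* queries, in which no reference occurs under a star, he proves that evaluation is in NL in data complexity and in ExpSpace in combined complexity [7, Theorem 2].

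### 1.1 Goal of this Work

As discussed in [7], the two languages have complementary strengths, and it is natural to want both. We ask how far the results of [7] survive a very small step in this direction: references that compare words letter by letter, without any state, by a relation other than equality.

### 1.2 References with Matching Modes

A *mode* is a reflexive relation $\theta$ on the letters. A reference $\mathsf{x}\langle\theta\rangle$ matches every word obtained from the content of $\mathsf{x}$ by replacing each letter with a $\theta$-related one. Examples are:

- equality, written $\mathrm{id}$;
- ignoring case, or ignoring accents;
- allowing an edge label to be replaced by a more general one;
- the full relation $\mathrm{len}$, which only asks for equal length.

Such references exist in practice. Over $\Sigma=\{\mathtt a,\mathtt A,\mathtt b\}$, with $\#$ abbreviating $\mathtt{aab}$, the expression

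$$\alpha_{\mathrm{ci}}=\#\;\mathsf{x}\{\Sigma^+\}\;\#\;\mathsf{y}\{\mathsf{x}\langle\mathrm{case}\rangle^+\}\;\#\;\mathsf{y}^+\;\#$$

is written `aab(.+)aab((?i:\1)+)aab\2+aab` in PCRE syntax. We prove that deciding whether a given graph has a path matching $\alpha_{\mathrm{ci}}$ is ExpSpace-complete. By the space hierarchy theorem, this fixed query cannot be evaluated in polynomial space.

### 1.3 Related Query Languages and String Constraints

The idea of relaxing equality is Schmid's: the journal version [8] of [7] also considers capture variables that describe regular relations. We have not been able to consult its text, so our comparisons and theorem numbers refer to the arXiv version of [7].

The closest lower bounds that we know come from string solving. Lin and Barceló [6] show that straight-line constraints with concatenation and transducers are ExpSpace-complete. Chen, Hague, Lin, Rümmer and Wu [4, Proposition 4.7] show that transducers together with replaceAll are non-elementary; see also [3]. From these papers we take the idea of making many copies of a word and processing each copy differently. Their bounds are stated for constraints that are part of the input, and they use transducers designed for the reduction. In our classification, the hard queries are fixed, and the relations are stateless and prescribed in advance.

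Non-elementary data complexity is also known for walk logic [1], which has negation and quantification over paths. The queries considered here have no negation.

Our proofs use several classical ideas: Kozen's verification of a computation by many small automata [5], Stockmeyer's nested counters [10], and the encoding of truth assignments by residues due to Stockmeyer and Meyer [11]. The upper bounds use transition monoids and their power monoids, an algebraic form of the pre-image computations in [4].

### 1.4 Technical Contributions

Theorem 1 classifies evaluation for all sets of modes that contain equality. The table shows some instances over the alphabet {a, A, á, Á, b}.

| Modes besides equality | Hardest fixed queries | Combined complexity |
|---|---|---|
| none | PSpace-complete | PSpace-complete |
| equal length | NExpTime-complete | NExpTime-complete |
| ignore case | ExpSpace-complete | ExpSpace-complete |
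| ignore case; equal length | 2-NExpTime-complete | 2-NExpTime-complete |
| ignore case; ignore both case and accents | 2-ExpSpace-complete | 2-ExpSpace-complete |
| ignore case; ignore accents | $d$-ExpSpace-hard ones for all $d$ | Tower-complete |
| a may be replaced by b | $d$-ExpSpace-hard ones for all $d$ | Tower-complete |

In the first row, hardness is due to [7], and the upper bound is the plain transition monoid argument at the base of our induction. Our subject is the remaining cases.

Theorem 2 shows that Schmid's bounds for variable-star free queries hold for all modes. It also shows that a single reference, in any mode other than $\mathrm{id}$ and $\mathrm{len}$, makes his ExpSpace bound tight.

## 2 Preliminaries

Positions in a word are numbered from $0$. Let $\exp_0(n)=n$ and $\exp_{d+1}(n)=2^{\exp_d(n)}$. The classes $d$-ExpSpace and $d$-NExpTime are defined by the bounds $\exp_d(\mathrm{poly}(n))$, so $0$-ExpSpace is PSpace. Hardness for these classes refers to polynomial-time reductions. Tower consists of the problems solvable in time $\exp_{e(n)}(1)$ for an elementary function $e$, and Tower-hardness refers to elementary reductions [9].

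We fix an alphabet $\Sigma$ with two distinct letters $\mathtt a,\mathtt b$, and we set $\#=\mathtt{aab}$. A *graph database* $\mathcal D$ is a finite directed multigraph with edge labels from $\Sigma$. Paths may repeat nodes and edges.

### 2.1 Modes

A *mode* is a reflexive relation $\theta\subseteq\Sigma\times\Sigma$. For words, $u\mathrel\theta v$ means that $|u|=|v|$ and $u[p]\mathrel\theta v[p]$ for all $p$. We write $\theta(u)=\{v\mid u\mathrel\theta v\}$, so that

$$\theta(uv)=\theta(u)\,\theta(v).\tag{1}$$

The smallest mode is $\mathrm{id}$ and the largest is $\mathrm{len}=\Sigma\times\Sigma$.

Throughout, $\Theta$ is a fixed set of modes with $\mathrm{id}\in\Theta$. It is a *chain of height $d$* if it consists of equivalence relations $\mathrm{id}=\theta_0\subsetneq\theta_1\subsetneq\dots\subsetneq\theta_d$. Thus $\Theta$ fails to be a chain exactly if it contains a mode that is not an equivalence, or two incomparable equivalences.

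### 2.2 Xregex and Path Queries with Modes

*Xregex over $\Theta$* are given by

$$\alpha::=a\mid\varepsilon\mid\mathsf{x}\langle\theta\rangle\mid\mathsf{x}\{\alpha\}\mid\alpha\alpha\mid\alpha\vee\alpha\mid\alpha^+\qquad(a\in\Sigma,\ \theta\in\Theta).$$

We call $\mathsf{x}\langle\theta\rangle$ a *reference* and $\mathsf{x}\{\alpha\}$ a *definition* of $\mathsf x$. We write $\mathsf{x}$ for $\mathsf{x}\langle\mathrm{id}\rangle$ and $\alpha^*$ for $\alpha^+\vee\varepsilon$. A finite set of words stands for the alternation of its members.

Replace each definition $\mathsf{x}\{\beta\}$ in $\alpha$ by $\triangleright_{\mathsf x}\,\beta\,\triangleleft_{\mathsf x}$, and treat brackets and references as letters. The words of the resulting regular expression are the *ref-words* of $\alpha$. As in [7], a tuple $\bar\alpha=(\alpha_1,\dots,\alpha_m)$ is a *conjunctive xregex* if $\alpha_1\cdots\alpha_m$ is

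- *sequential*: no ref-word defines a variable twice; and
- *acyclic*: the relation "$\mathsf x$ is referenced or defined inside a definition of $\mathsf y$" has no cycle.

**Definition 1 (Matches).** Choose a ref-word $v_i$ of each $\alpha_i$. A *filling* replaces every occurrence of a reference in these ref-words by a word over $\Sigma$. Different occurrences may receive different words. The *image* $\psi(\mathsf x)$ is

- the filled word between $\triangleright_{\mathsf x}$ and $\triangleleft_{\mathsf x}$, with all brackets erased, if some $v_i$ defines $\mathsf x$;
- $\varepsilon$, if $\mathsf x$ has a definition in $\bar\alpha$ but in none of the $v_i$;
- an arbitrarily chosen word, if $\mathsf x$ has no definition in $\bar\alpha$.

The filling is *correct* if every occurrence of a reference $\mathsf{x}\langle\theta\rangle$ receives a word from $\theta(\psi(\mathsf x))$. In that case, erasing all brackets yields a *match* $(w_1,\dots,w_m)$ of $\bar\alpha$.

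A Boolean query $q\in\mathsf{CXRPQ}(\Theta)$ is a graph pattern with edges $(x_i,\alpha_i,y_i)$, $1\le i\le m$, whose labels form a conjunctive xregex. We write $\mathcal D\models q$ if there are a mapping $h$ from the pattern nodes to the nodes of $\mathcal D$ and a match $(w_1,\dots,w_m)$ such that each $w_i$ labels a path from $h(x_i)$ to $h(y_i)$. *Evaluation* is the problem of deciding this. For $\Theta=\{\mathrm{id}\}$, these are the Boolean queries of [7].

We identify an xregex $\alpha$ with the single-edge query that asks for some path matching $\alpha$.

## 3 Unrestricted CXRPQ(Θ)

**Theorem 1.** *Let $|\Sigma|\ge 2$, and let $\Theta$ be a set of modes containing $\mathrm{id}$.*

*(a) If $\Theta$ is a chain of height $d$ and $\mathrm{len}\notin\Theta$, then evaluation of $\mathsf{CXRPQ}(\Theta)$ is $d$-ExpSpace-complete.*

*(b) If $\Theta$ is a chain of height $d$ and $\mathrm{len}\in\Theta$, then it is $d$-NExpTime-complete.*

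*(c) If $\Theta$ is not a chain, then for every $d$ some fixed single-edge query with $d+1$ variables is $d$-ExpSpace-hard. Each fixed query can be evaluated in elementary time, and evaluation is Tower-complete in combined complexity.*

*In (a) and (b), the upper bound holds in combined complexity and the lower bound holds for a fixed single-edge query.*

The plan for the lower bounds is as follows. Checking that a word $u$ encodes a computation in space $N$ amounts to comparing letters at distance $N$. A finite automaton can do this if it receives $N+1$ copies of $u$ with every $N$-th position marked (Section 3.1). A starred inexact reference produces the copies and leaves room for adding the marks (Section 3.2). The marks are certified by a binary counter, which is itself a computation, but in exponentially less space. We can therefore repeat the argument until the distance is small enough for the database to count it (Section 3.3).

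### 3.1 Row Systems

A *row system* $S=(\Delta,I,T,F)$ consists of an alphabet $\Delta$ and regular languages $I,F\subseteq\Delta^+$ and $T\subseteq(\Delta\times\Delta)^+$. A *run of width $N$* is a sequence $r_0,\dots,r_t\in\Delta^N$ with $t\ge2$, $r_0\in I$, $r_t\in F$, and $r_{i-1}\otimes r_i\in T$ for all $i$. Here $\otimes$ pairs two words letter by letter. All widths are at least $2$.

The *trace* of the run is the word $s_1\cdots s_t\dashv$ over

$$\Gamma_S=(\Delta\times\Delta\times\{0,1,2,3\})\cup\{\dashv\}.$$

The *segment* $s_i$ is $r_{i-1}\otimes r_i$ with a *flag* added to each letter. Its first letter has flag $\min(i,3)$, and its other letters have flag $0$. The trace has length $tN+1$.

Let $K_S$ consist of all words $s_1\cdots s_t\dashv$ with $t\ge 2$ such that:

- the $s_i$ are non-empty and flagged as above, and belong to $T$ when the flags are erased;
- the first row of $s_1$ is in $I$, and the second row of $s_t$ is in $F$.

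In $K_S$, the segments may have different lengths and need not fit together. This language is regular. For fixed $\Delta,T,F$, an NFA for it can be computed in polynomial time from an NFA for $I$.

Let $V_S\subseteq\Gamma_S\times\Gamma_S$ consist of the pairs

- $((a_1,a_2,f),(a_2,a_3,f'))$ with $(f,f')\in\{(0,0),(1,2),(2,3),(3,3)\}$, and
- $((a_1,a_2,f),\dashv)$ with $f\in\{2,3\}$.

**Lemma 1.** *A word $u$ is a trace of width $N$ if and only if $u\in K_S$, $|u|\equiv1\pmod N$, and $(u[p],u[p+N])\in V_S$ whenever $p+N<|u|$.*

*Proof.* Traces have these properties by definition. Conversely, let $u=s_1\cdots s_t\dashv$ have them. Since $|u|>1$ and $|u|\equiv 1\pmod N$, position $N$ exists. Position $0$ has flag $1$, so position $N$ carries the unique flag $2$. Hence $|s_1|=N$.

Count $\dashv$ as a letter with non-zero flag. In every pair of $V_S$, either both flags are zero or neither is. So the non-zero flags sit exactly at the multiples of $N$, and all segments have length $N$. Now $V_S$ says that the second row of each segment equals the first row of the next. ∎

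Consider a word $z$ over $\Gamma_S$ in which some positions are marked. It *passes the $S$-test* if the following hold.

- **(T1)** The letter $\dashv$ occurs at least twice, and its first and last occurrences are marked.
- **(T2)** If $p<p'$ are consecutive marked positions and none of $z[p],\dots,z[p'-1]$ is $\dashv$, then $(z[p],z[p'])\in V_S$.

A finite automaton that depends only on $\Delta$ can check this.

**Lemma 2.** *Let $u\in K_S$ and $m\ge1$, and mark the positions of $u^m$ that are divisible by $N$. If the result passes the $S$-test, then $u$ is a trace of width $N$. For $m=N+1$, the converse holds as well.*

*Proof.* The only $\dashv$ in $u$ is its last letter. So (T1) says that $m\ge2$, $|u|\equiv1$ and $m|u|\equiv1\pmod N$. This implies $m\equiv 1\pmod N$, and hence $m\ge N+1$.

Let $p+N<|u|$, and choose $j\in\{0,\dots,N-1\}$ with $j+p\equiv0\pmod N$. Then $j|u|+p$ and $j|u|+p+N$ are consecutive marked positions in the same copy of $u$. By (T2), $(u[p],u[p+N])\in V_S$. So $u$ is a trace by Lemma 1.

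Conversely, let $u$ be a trace of width $N$ and $m=N+1$. The congruences above hold, which gives (T1). Two positions as in (T2) lie in the same copy at distance $N$, so (T2) follows from Lemma 1. ∎

The marks will be supplied by the *counter* $C$. This is the row system with $\Delta=\{0,1\}$ and $I=F=0^+$, in which $T$ increments an $N$-bit number modulo $2^N$. For $u\in K_C$, let $Z(u)$ contain the last position of $u$ and the first position of every segment whose first row is all zeros. An NFA reading $u$ can guess and verify $Z(u)$.

The counter has a run of width $N$ with $t$ steps exactly if $t$ is a positive multiple of $2^N$. In this run, $r_i$ is zero exactly if $2^N$ divides $i$. This gives the following.

**Lemma 3.** *Let $N'=N2^N$. For every $\ell>1$ with $\ell\equiv1\pmod{N'}$, the counter has a trace of width $N$ and length $\ell$. For each of its traces $u$ of width $N$, the set $Z(u)$ consists of the positions divisible by $N'$.*

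### 3.2 Ladders and Codes

We need information that one reference can write freely and the next reference cannot falsify.

**Definition 2 (Ladders).** A pair $(\eta,\eta')$ of modes is a *step* if there are letters $\sigma\mathrel\eta\tau$ with $\eta'(\sigma)\ne\eta'(\tau)$. A *ladder of height $d$* in $\Theta$ is a sequence

$$\mathrm{len}=\eta_0,\ \eta_1,\ \dots,\ \eta_d,\ \eta_{d+1}=\mathrm{id}$$

with $\eta_1,\dots,\eta_d\in\Theta$ in which every consecutive pair is a step.

**Lemma 4.**

1. *A chain of height $d$ has a ladder of height $d$ if it does not contain $\mathrm{len}$, and a ladder of height $d-1$ if it does.*
2. *For every mode $\theta\notin\{\mathrm{id},\mathrm{len}\}$, the sequence $\mathrm{len},\theta,\mathrm{id}$ is a ladder.*
3. *If $\Theta$ is not a chain, it has ladders of every height.*

*Proof.* If $\eta'$ is an equivalence, then $(\eta,\eta')$ is a step exactly if $\eta\not\subseteq\eta'$. So every strictly decreasing sequence of equivalences from $\mathrm{len}$ to $\mathrm{id}$ is a ladder. This proves the first claim. It also shows that $(\theta,\mathrm{id})$ is a step whenever $\theta\ne\mathrm{id}$.

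If $(\mathrm{len},\theta)$ is not a step, all sets $\theta(\sigma)$ coincide. By reflexivity they equal $\Sigma$, so $\theta=\mathrm{len}$. This proves the second claim.

For the third claim, note that if $(\theta,\theta)$ is not a step, then $\sigma\mathrel\theta\tau$ implies $\theta(\sigma)=\theta(\tau)$. Together with reflexivity, this makes $\theta$ symmetric and transitive. So if some $\theta\in\Theta$ is not an equivalence, we can take $\eta_1=\dots=\eta_d=\theta$. Otherwise, $\Theta$ contains two incomparable equivalences, and we let $\eta_1,\dots,\eta_d$ alternate between them. In both cases the modes used differ from $\mathrm{id}$ and $\mathrm{len}$, so the first and last pairs are steps too. ∎

Fix a ladder of height $d$. For each $j\in\{0,\dots,d\}$, choose letters $\sigma\mathrel{\eta_j}\tau$ and a letter $\rho$ that lies in exactly one of $\eta_{j+1}(\sigma)$ and $\eta_{j+1}(\tau)$. We define a *blank*, and a *written* and a *read* form of each bit:

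$$\mathrm{bl}_j=\sigma\sigma,\qquad \mathrm{wr}_j(0)=\sigma\tau,\qquad \mathrm{wr}_j(1)=\tau\sigma,$$

$$(\mathrm{rd}_j(0),\mathrm{rd}_j(1))=\begin{cases}(\sigma\rho,\ \rho\sigma)&\text{if }\rho\in\eta_{j+1}(\tau),\\ (\rho\tau,\ \tau\rho)&\text{if }\rho\in\eta_{j+1}(\sigma).\end{cases}$$

By reflexivity and the choice of $\rho$, all bits $b,b'$ satisfy

$$\mathrm{bl}_j\mathrel{\eta_j}\mathrm{wr}_j(b),\qquad\text{and}\qquad \mathrm{wr}_j(b)\mathrel{\eta_{j+1}}\mathrm{rd}_j(b')\iff b=b'.\tag{2}$$

In particular, $\mathrm{wr}_j$ and $\mathrm{rd}_j$ are injective.

Now fix a row system $S$ and let $\Gamma=\Gamma_S\cup\Gamma_C$. Identify $\Gamma$ with a subset of $\{0,1\}^B$ for some $B$, and apply $\mathrm{wr}_j$ and $\mathrm{rd}_j$ bit by bit. A word over $\Lambda_j=\Gamma^{j+1}$ has *tracks* $0,\dots,j$. Define a morphism $\kappa_j:\Lambda_j^*\to\Sigma^*$ by

$$\kappa_j(\gamma_0,\dots,\gamma_j)=\mathrm{pad}\big(\mathrm{rd}_0(\gamma_0)\cdots\mathrm{rd}_{j-1}(\gamma_{j-1})\ \mathrm{wr}_j(\gamma_j)\ (\mathrm{bl}_{j+1})^B\cdots(\mathrm{bl}_d)^B\big),$$

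where $\mathrm{pad}$ inserts $\mathtt b$ after every letter. Each $\kappa_j$ is injective and maps every letter to a word of length $4B(d+1)$.

**Lemma 5.** *Let $1\le j\le d$, $U\in\Lambda_{j-1}^*$ and $U'\in\Lambda_j^*$.*

1. *If $U'$ is obtained from $U$ by adding any track $j$, then $\kappa_{j-1}(U)\mathrel{\eta_j}\kappa_j(U')$.*
2. *If $\kappa_{j-1}(U)\mathrel{\eta_j}\kappa_j(U')$, then $U$ and $U'$ have the same track $j-1$.*

*Proof.* In the first claim, the two codes differ only in that $\mathrm{wr}_{j-1}(b)$ becomes $\mathrm{rd}_{j-1}(b)$ and $\mathrm{bl}_j$ becomes some $\mathrm{wr}_j(b)$. Both changes are allowed by (2), and reflexivity covers the other positions.

In the second claim, $|U|=|U'|$. So each $\mathrm{wr}_{j-1}(b)$ in the first code faces the corresponding $\mathrm{rd}_{j-1}(b')$ in the second, and (2) gives $b=b'$. ∎

### 3.3 The Reduction

We keep the ladder and the row system $S$. Let $n\ge2$, and set

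$$N_d=n,\qquad N_{j-1}=N_j2^{N_j},\qquad S_0=S,\qquad S_1=\dots=S_d=C.$$

Then $N_0\ge\exp_d(n)$. Define the following regular languages.

- $R_0=K_S$.
- For $1\le j\le d$, the language $R_j\subseteq\Lambda_j^+$ contains the words whose track $j$ is some $u\in K_C$ and whose track $j-1$, marked at $Z(u)$, passes the $S_{j-1}$-test.
- $R_{d+1}\subseteq\Lambda_d^+$ contains the words whose track $d$, marked at the multiples of $n$, passes the $S_d$-test.

Let $L_j=\kappa_j(R_j)$, where $\kappa_{d+1}=\kappa_d$. For fixed $d,\Delta,T,F$, NFAs for all $L_j$ can be computed in time polynomial in $n$ and in the size of an NFA for $I$.

**Lemma 6.** *For $w_0\in\Sigma^*$, the following are equivalent.*

1. *$w_0=\kappa_0(u)$ for a trace $u$ of $S$ of width $N_0$.*
2. *$w_0\in L_0$, and for $1\le j\le d+1$ there are $w_j\in L_j$ and $m_j\ge1$ with $w_{j-1}^{m_j}\mathrel{\eta_j}w_j$.*

*If they hold, one can take $m_j=N_{j-1}+1$ for all $j$.*

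*Proof.* Assume the second statement, and write $w_j=\kappa_j(U_j)$ with $U_j\in R_j$. For $j\le d$, let $u_j\in K_{S_j}$ be track $j$ of $U_j$. Track $j-1$ of $U_j$ equals $u_{j-1}^{m_j}$. For $j\le d$ this follows from Lemma 5, and for $j=d+1$ from the injectivity of $\kappa_d$.

We show by downward induction that $u_j$ is a trace of $S_j$ of width $N_j$. For $j=d$, this follows from $U_{d+1}\in R_{d+1}$ and Lemma 2. Suppose that it holds for some $j\ge1$. By Lemma 3, $Z(u_j)$ consists of the multiples of $N_{j-1}$. Since $U_j\in R_j$, Lemma 2 gives the claim for $j-1$. The case $j=0$ is the first statement.

Now assume the first statement, and let $U_0=u$. Let $1\le j\le d$, and suppose that track $j-1$ of $U_{j-1}$ is a trace of $S_{j-1}$ of width $N_{j-1}$. The length of $U_{j-1}^{N_{j-1}+1}$ is greater than $1$ and congruent to $1$ modulo $N_{j-1}$. By Lemma 3, we can add a counter trace of width $N_j$ to this word as track $j$. Call the result $U_j$. Then $U_j\in R_j$ by Lemmas 2 and 3.

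Finally, $U_{d+1}=U_d^{n+1}$ is in $R_{d+1}$ by Lemma 2. By Lemma 5, the words $w_j=\kappa_j(U_j)$ satisfy the second statement with $m_j=N_{j-1}+1$. ∎

The padding in the codes allows the database to enforce all conditions $w_j\in L_j$.

**Lemma 7.** *Given NFAs for languages $L'_0,\dots,L'_r\subseteq(\Sigma\mathtt b)^+$, one can compute in polynomial time a graph database with the following property. For all $w_0,\dots,w_r\in\Sigma^*$, the word $\#w_0\#\cdots\#w_r\#$ labels a path if and only if $w_j\in L'_j$ for all $j$.*

*Proof.* Take an $\varepsilon$-free NFA for $L=\#L'_0\#\cdots\#L'_r\#$ and delete all transitions that lie on no accepting run. The labels of the non-empty paths in the resulting graph are exactly the non-empty factors of words in $L$.

A word of $L$ has exactly $r+2$ occurrences of $\mathtt{aa}$, one at the start of each displayed $\#$. If $\#w_0\#\cdots\#w_r\#$ is a factor of it, then the $r+2$ displayed separators of the two words coincide. Hence $w_j\in L'_j$ for all $j$. The converse is immediate. ∎

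For an xregex $\beta$ that does not use $\mathsf x_0,\dots,\mathsf x_d$, let

$$\alpha[\beta]=\#\,\mathsf x_0\{\beta\}\,\#\,\mathsf x_1\{\mathsf x_0\langle\eta_1\rangle^+\}\,\#\cdots\#\,\mathsf x_d\{\mathsf x_{d-1}\langle\eta_d\rangle^+\}\,\#\,\mathsf x_d^+\,\#.$$

Let $\mathcal D_{S,n}$ be the database that Lemma 7 gives for $L_0,\dots,L_{d+1}$. By (1), a word matches $\mathsf x\langle\eta\rangle^+$ exactly if it lies in $\eta(\psi(\mathsf x)^m)$ for some $m\geq 1$. Lemmas 6 and 7 therefore yield the following.

**Proposition 1.** *$\mathcal D_{S,n}\models\alpha[\beta]$ if and only if $S$ has a trace $u$ of width $N_0$ such that $\kappa_0(u)$ matches $\beta$.*

### 3.4 Proof of Theorem 1: Lower Bounds

**Lemma 8.** *For every ladder of height $d$, the fixed query $\alpha[\Sigma^+]$ is $d$-ExpSpace-hard.*

*Proof.* Consider a deterministic one-tape Turing machine that works in space $\exp_d(p(|w|))$ on input $w$, where $p$ is a polynomial with $p(|w|)\ge|w|+2$. Assume that it idles after halting.

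Let the rows of $S$ be its configurations, padded with blanks. The language $I$ describes the initial configuration on $w$, $T$ describes one step that stays inside the row, and $F$ describes acceptance. Only $I$ depends on $w$.

Put $n=p(|w|)$. Since $N_0\ge\exp_d(n)$, the system has a run of width $N_0$ exactly if $w$ is accepted. By Proposition 1, $w\mapsto\mathcal D_{S,n}$ is the required reduction. ∎

With Lemma 4, this proves the lower bounds for fixed queries in (a) and (c). The query $\alpha_{\mathrm{ci}}$ is $\alpha[\Sigma^+]$ for the ladder $\mathrm{len},\mathrm{case},\mathrm{id}$.

For Tower-hardness in (c), take a machine with time bound $\exp_{e(|w|)}(1)$. Apply the same construction with $d=e(|w|)$ and $n=|w|+2$. The alphabets $\Lambda_j$ have size $2^{O(d)}$, so the query and the database can be computed in elementary time.

For (b), Lemma 4 provides only a ladder of height $d-1$, so we also use $\mathrm{len}$ inside $\beta$. The idea is to force exponentially many phases of a run to have the same duration, and to read this duration as a truth assignment.

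One difficulty is that an equal-length reference matches arbitrary content. It might therefore cover several phases, together with the symbols that separate them. A congruence on the durations will rule this out.

**Lemma 9.** *Let $d\ge1$. If $\mathrm{len}\in\Theta$ and $\Theta$ has a ladder of height $d-1$, then some fixed single-edge query is $d$-NExpTime-hard.*

*Proof.* Fix a $d$-NExpTime-complete language $A$. It is accepted in nondeterministic time $2^s$, where $s=\exp_{d-1}(p(|w|))$ for a polynomial $p$ with $p(|w|)\ge|w|+2$.

The Cook–Levin construction gives a CNF formula $\varphi_w$ that is satisfiable exactly if $w\in A$. It has $2^{O(s)}$ variables $X_1,X_2,\dots$ and $2^{O(s)}$ clauses of bounded size. Clause number $i$ can be computed from $w$ and $i$ in work space $O(s)$. We number the clauses from $0$ and let all larger indices denote clause $0$.

Let $p_k$ be the $k$-th odd prime. By Chebyshev's bound, $p_k\le 2^{O(s)}$ for all variables $X_k$. So there is a deterministic machine $M$ with work space $O(s)$ that accepts $(w,i,\pi,b)$ exactly in the following cases:

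- $b=1$, and $\pi=p_k$ for a literal $X_k$ of clause $i$;
- $b=0$, and $\pi=p_k$ for a literal $\neg X_k$ of clause $i$.

We apply Section 3.3 to the ladder of height $d-1$, with $n=c\cdot p(|w|)$ for a constant $c$. Then $N:=N_0\ge cs$. Choose $c$ so large that $M$ fits into $N$ cells, and that the number of clauses and all relevant primes are less than $2^N$.

**The row system.** A row of width $N$ stores the following on parallel tracks:

- the padded word $w$, numbers $i,\pi<2^N$, and a bit $b$;
- a configuration of $M$, which reads its input from the preceding tracks, with the two end cells marked;
- two counters $e_1,e_2<2^N$;
- a *tick* track, which is $0^N$ or $0^{N-1}1$.

In a *start row*, $M$ is in its initial configuration, $e_1=e_2=0$, and the tick track is $0^{N-1}1$. There are two kinds of steps.

- An *ordinary step* keeps $w,i,\pi,b$ and sets the tick track to $0^N$. It advances $M$, which idles after halting. It increments $e_1$ modulo $2^N$. It resets $e_2$ to $0$ if $e_2+1=\pi$, and otherwise increments $e_2$ modulo $2^N$.
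- A *closing step* requires that $M$ has accepted, that $e_1=0$, that $i<2^N-1$, and that $e_2=0$ holds exactly if $b=1$. It leads to a start row with the same $w$, with index $i+1$, and with arbitrary $\pi$ and $b$.

These conditions consist of copying, comparing, incrementing and one machine step. So they define a regular language $T$ that depends on neither $w$ nor $N$. Let $I$ contain the start rows with input $w$ and $i=0$. Let $F$ contain the start rows with $i=2^N-1$, that is, with all bits of $i$ set.

A run of width $N$ consists of $2^N-1$ *phases*. Phase $i$ has some number $\lambda_i$ of ordinary steps, followed by one closing step. The counter $e_1$ ensures that $2^N$ divides $\lambda_i$. The counter $e_2$ ensures that clause $i$ is satisfied by the assignment that makes $X_k$ true exactly if $p_k$ divides $\lambda_i$.

*Claim 1. There is a run of width $N$ with all $\lambda_i$ equal if and only if $\varphi_w$ is satisfiable.*

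If all $\lambda_i$ are equal, then one assignment satisfies all clauses. Conversely, take a satisfying assignment. By the Chinese remainder theorem, there are arbitrarily large $\lambda$ with $\lambda\equiv0\pmod{2^N}$, with $\lambda\equiv0\pmod{p_k}$ for all true $X_k$, and with $\lambda\equiv1\pmod{p_k}$ for all false $X_k$. In phase $i$, choose $(\pi,b)$ according to a true literal of clause $i$. If $\lambda$ exceeds all these running times of $M$, then every phase can close after exactly $\lambda$ ordinary steps. This proves Claim 1.

**The query.** Let $H\subseteq\Gamma_S$ contain the letters $(a_1,a_2,f)$ in which $a_2$ has tick bit $1$. Set

$$\beta=\mathsf y\{\kappa_0(\Gamma\setminus H)^*\}\ \kappa_0(H)\ \big(\mathsf y\langle\mathrm{len}\rangle\ \kappa_0(H)\big)^*\ \kappa_0(\dashv).$$

This expression does not depend on $w$.

*Claim 2. For a trace $u$ of width $N$, the word $\kappa_0(u)$ matches $\beta$ if and only if all $\lambda_i$ are equal.*

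Write $u=z_0\cdots z_{2^N-2}\dashv$, where $z_i$ comes from phase $i$. Then $|z_i|=(\lambda_i+1)N$, and the only $H$-letter of $z_i$ is its last letter. If all $\lambda_i$ are equal, this factorisation gives a match.

Conversely, suppose that $\kappa_0(u)$ matches $\beta$. The code $\kappa_0$ is injective and has a fixed block length, which divides the length of the image of $\mathsf y$. Hence $u=v_0\cdots v_m\dashv$, where all $v_l$ have the same length and end in an $H$-letter, and $v_0$ contains no other $H$-letter.

It follows that $v_0=z_0$, and that each $v_l$ consists of $J$ consecutive factors $z_i$ for some $J$ with $1\le J<2^N$. Every $|z_i|/N$ is congruent to $1$ modulo $2^N$. Thus

$$J\equiv|v_l|/N=|z_0|/N\equiv1\pmod{2^N},$$

so $J=1$. All $z_i$ therefore have the same length. This proves Claim 2.

By the two claims and Proposition 1, $w\in A$ if and only if $\mathcal D_{S,n}\models\alpha[\beta]$. ∎

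### 3.5 Proof of Theorem 1: Upper Bounds

Let $q$ have edges $(x_i,\alpha_i,y_i)$, and let $n$ now denote the number of nodes of $\mathcal D$. For $w\in\Sigma^*$, let $\mu(w)$ be the set of node pairs joined by a $w$-labelled path. Then $\mu$ is a morphism into the monoid of binary relations on the nodes. An element of this monoid takes $n^2$ bits.

We first normalise the query. Wrap each $\alpha_i$ into a definition $\mathsf z_i\{\alpha_i\}$ of a fresh variable. Add a definition $\mathsf x\{\Sigma^*\}$ for each variable that has none. Let $\gamma$ be the concatenation of all these definitions. Then $\mathcal D\models q$ exactly if there is a *witness*: a node mapping $h$, a ref-word of $\gamma$ and a correct filling such that $(h(x_i),h(y_i))\in\mu(\psi(\mathsf z_i))$ for all $i$.

By acyclicity, we can list all variables of $\gamma$ as $\mathsf x_1,\dots,\mathsf x_k$ so that definitions of $\mathsf x_j$ contain only variables of larger index.

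**Definition 3 (Typings).** A *typing* consists of morphisms $\mathrm{tp}_1,\dots,\mathrm{tp}_k$ from $\Sigma^*$ into monoids, not necessarily finite, such that $\mathrm{tp}_i(w)$ determines $\mu(w)$ and, for every $\theta\in\Theta$, the set

$$\mathrm{Out}_{i,\theta}(\mathrm{tp}_i(w))=\{(\mathrm{tp}_1(w'),\dots,\mathrm{tp}_{i-1}(w'))\mid w\mathrel\theta w'\}.$$

On elements outside the range of $\mathrm{tp}_i$, these functions may take any value.

Every typing gives a nondeterministic procedure. It guesses $h$ and a value $t_i$ in the monoid of $\mathrm{tp}_i$ for each $i$. It then guesses a ref-word of $\gamma$, symbol by symbol, along an $\varepsilon$-free NFA. For each currently open definition of a variable $\mathsf x_j$, it keeps a running product, which starts at the identity.

- On a letter $a$, it multiplies the product of each open $\mathsf x_j$ by $\mathrm{tp}_j(a)$.
- On a reference $\mathsf x_i\langle\theta\rangle$, it chooses a tuple from $\mathrm{Out}_{i,\theta}(t_i)$. It multiplies the product of each open $\mathsf x_j$ by component $j$ of this tuple. Note that $j<i$.
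- On $\triangleleft_{\mathsf x_j}$, it checks that the product of $\mathsf x_j$ equals $t_j$.

At the end, it checks that $t_i$ is the identity for every variable $\mathsf x_i$ that was not defined. It also checks, for each edge, that $(h(x_i),h(y_i))$ lies in the relation determined by the value guessed for $\mathsf z_i$.

**Lemma 10.** *The procedure can accept along a ref-word if and only if this ref-word belongs to a witness.*

*Proof.* Given a witness, guess $t_i=\mathrm{tp}_i(\psi(\mathsf x_i))$. At each reference, choose the tuple of the word that fills it.

Given an accepting computation, we fill the references of $\mathsf x_k,\dots,\mathsf x_1$ in this order. Suppose that all references of variables with index above $i$ have been filled correctly, by words that realise the chosen tuples. This determines $\psi(\mathsf x_i)$, and the checks of the procedure give $\mathrm{tp}_i(\psi(\mathsf x_i))=t_i$.

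By Definition 3, each occurrence of a reference $\mathsf x_i\langle\theta\rangle$ can now be filled by a word from $\theta(\psi(\mathsf x_i))$ that realises its tuple. In the end we have a correct filling, and the final check makes it a witness. ∎

We use the following consequence of (1). If $g:\Sigma^*\to M$ is a morphism and $\theta$ is a mode, then $w\mapsto g(\theta(w))$ is a morphism into the monoid $2^M$ of subsets of $M$.

For the two finite typings below, products and the sets $\mathrm{Out}$ can be handled in space polynomial in the bit size of the monoid elements. So the procedure runs in space polynomial in this size and $|q|$, and Savitch's theorem makes it deterministic.

**Case (c).** For arbitrary $\Theta$, let $\mathrm{tp}_1=\mu$ and

$$\mathrm{tp}_{i+1}(w)=\Big(\mathrm{tp}_i(w),\ \big(\mathrm{tp}_i(\theta(w))\big)_{\theta\in\Theta}\Big).$$

This is a typing, because $\mathrm{tp}_{i}(w')$ contains $\mathrm{tp}_j(w')$ for all $j\le i$. The bit sizes satisfy $b_1=n^2$ and $b_{i+1}=b_i+|\Theta|2^{b_i}$, so $b_k\le\exp_{2k}(n^2+|\Theta|+1)$. Hence evaluation is in Tower, and it is elementary for each fixed query.

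**Case (a).** For a chain $\theta_0\subsetneq\dots\subsetneq\theta_d$, one power set per inexact mode suffices, regardless of the number of variables. Let $\mu_0=\mu$ and

$$P_j(w)=\mu_{j-1}(\theta_j(w)),\qquad\mu_j(w)=(\mu_{j-1}(w),P_j(w))\qquad(1\le j\le d).$$

If $w\mathrel{\theta_j}w'$, then $\theta_l(w)=\theta_l(w')$ for all $l\ge j$, because $\theta_l$ is an equivalence containing $\theta_j$. For $j\ge1$, this gives

$$\mu_d(\theta_j(w))=\{(t,P_j(w),\dots,P_d(w))\mid t\in P_j(w)\}.\tag{3}$$

For $j=0$, the set on the left is $\{\mu_d(w)\}$. So $\mathrm{tp}_1=\dots=\mathrm{tp}_k=\mu_d$ is a typing. Its values take $\exp_d(O(n^2))$ bits, which puts evaluation in $d$-ExpSpace.

**Case (b).** Here $\theta_d=\mathrm{len}$ and $d\ge1$. Call a quantity *small* if it is at most $\exp_d(\mathrm{poly}(|q|+|\mathcal D|))$. Since $d\geq 1$, products and $k$-th powers of small quantities are small. We need a nondeterministic algorithm with small running time.

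The typing $\mu_d$ of case (a) is still valid, and the configurations of its procedure have a small number of bits. A shortest accepting computation repeats no configuration. So if there is a witness, there is one whose ref-word has length at most $W$, where $\log W$ is small. Modes preserve length, so downward induction gives $|\psi(\mathsf x_i)|\le W^{k-i+1}$ in this witness. Thus all image lengths have a small number of bits.

Let $M$ be the monoid of $\mu_{d-1}$. Its number of elements is small. We now use, for all $i$,

$$\mathrm{tp}_i(w)=(\mu_{d-1}(w),|w|).$$

This is a typing. The modes $\theta_j$ with $j<d$ are handled as in case (a), applied to the chain without $\mathrm{len}$. For $\mathrm{len}$, the set of possible values is $\mu_{d-1}(\Sigma)^{|w|}\times\{|w|\}$. Repeated squaring in $2^M$ computes it in small time from $|w|$ in binary.

Guess $h$ and the values $t_i=(t'_i,\ell_i)$, with $\ell_i\le W^k$ in binary. Build the configuration graph of the procedure, omitting the length components of the running products. A node stores an NFA state, the sets of open and closed variables, and at most $k$ elements of $M$. So the graph is small. Label each edge with the vector in $\mathbb N^k$ of the lengths that it adds to the open definitions.

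The procedure accepts these guesses exactly if the graph has a walk from its initial node to an accepting node with total label $(\ell_1,\dots,\ell_k)$. By the choice of $W$, we only need to look for walks of length at most $W$.

Guess the last node of the walk and, in binary, how often each edge is used. By Euler's theorem, these numbers come from a walk exactly if they satisfy flow conservation for the two endpoints, and the used edges together with the initial node form a connected graph. These conditions and the total label can be checked in small time.

This completes the proof of Theorem 1. ∎

## 4 Variable-Star Free CXRPQ(Θ)

A query is *variable-star free* if no reference occurs under a $+$.

**Theorem 2.** *Let $\Theta$ be a set of modes containing $\mathrm{id}$.*

*(a) Variable-star free queries in $\mathsf{CXRPQ}(\Theta)$ can be evaluated in nondeterministic space $2^{\mathrm{poly}(|q|)}\log|\mathcal D|$. Evaluation is thus in NL in data complexity and in ExpSpace in combined complexity.*

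*(b) If $\Theta$ contains a mode $\theta\notin\{\mathrm{id},\mathrm{len}\}$, then their evaluation is ExpSpace-hard in combined complexity. This holds for single-edge queries in which one reference has mode $\theta$ and all other references are exact.*

The inexact reference in (b) cannot be dropped, by Theorem 1(a) with $d=0$ and the space hierarchy theorem.

We begin with the lower bound. It replaces the starred references of Section 3 by repeated doubling, a device used in [6] and in [7, Section 5.3].

*Proof of (b).* Use the ladder $\mathrm{len},\theta,\mathrm{id}$. Take $S$ and $n$ from the proof of Lemma 8 with $d=1$, so that $N_1=n$ and $N_0=n2^n$. Let

$$\delta=\mathsf y_0\{\underbrace{\mathsf x_0\cdots\mathsf x_0}_{n}\}\ \mathsf y_1\{\mathsf y_0\mathsf y_0\}\cdots\mathsf y_n\{\mathsf y_{n-1}\mathsf y_{n-1}\}\ \mathsf y\{\mathsf y_n\mathsf x_0\}.$$

Consider the query

$$\#\ \mathsf x_0\{\Sigma^+\}\ \#\ \delta\ \#\ \mathsf x_1\{\mathsf y\langle\theta\rangle\}\ \#\ \underbrace{\mathsf x_1\cdots\mathsf x_1}_{n+1}\ \#$$

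on the database that Lemma 7 gives for $L_0,(\Sigma\mathtt b)^+,L_1,L_2$. Both can be computed in polynomial time.

If $\mathsf x_0$ has image $w_0\in L_0$, then $\mathsf y$ has image $w_0^{N_0+1}$. The word matched by $\delta$ is a positive power of $w_0$, so it lies in $(\Sigma\mathtt b)^+$. Hence the query holds exactly if there are $w_0\in L_0$ and $w_1\in L_1$ with

$$w_0^{N_0+1}\mathrel\theta w_1\qquad\text{and}\qquad w_1^{N_1+1}\in L_2.$$

By Lemma 6, this is equivalent to $S$ having a run of width $N_0$. ∎

The upper bound adapts the product construction of [7, Lemma 3] and the splitting of variables in [6].

*Proof of (a).* Take $\gamma$ and the variable order from Section 3.5. No reference in $\gamma$ lies under a $+$. By sequentiality, no definition does either.

Guess one side of every alternation that contains a reference or a definition. Now each variable has at most one definition. Its body is a concatenation of classical regular expressions, references and definitions.

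For $i=k,\dots,1$, we represent $\psi(\mathsf x_i)$ as the concatenation of a sequence of unknown words. The sequence is empty if $\mathsf x_i$ has no remaining definition. Otherwise, we process the body from left to right.

- A classical regular expression contributes a new unknown, which must match it.
- A nested definition of $\mathsf x_l$ contributes the sequence of $\mathsf x_l$.
- A reference $\mathsf x_l\langle\theta\rangle$, where $\mathsf x_l$ has the sequence $\xi_1,\dots,\xi_t$, contributes new unknowns $\xi'_1,\dots,\xi'_t$ with constraints $\xi_s\mathrel\theta\xi'_s$.

By (1), the solutions of these constraints describe exactly the correct fillings for the guessed alternatives. Each sequence has length at most $|\gamma|^k$, so there are $2^{\mathrm{poly}(|q|)}$ unknowns.

Guess $h$. For each edge variable $\mathsf z_i$, guess the nodes of $\mathcal D$ at which consecutive unknowns of its sequence meet. Every occurrence of an unknown in these sequences must now label a path between two given nodes.

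The mode constraints divide the unknowns into connected groups, and all unknowns in a group have the same length. For each group, guess its words simultaneously, one position at a time. Check the mode constraints letter by letter, while advancing one NFA state per regular constraint and one node of $\mathcal D$ per path constraint. This takes space $2^{\mathrm{poly}(|q|)}\log|\mathcal D|$. ∎

## 5 Conclusions and Open Problems

Schmid's two results behave very differently when exact repetition is relaxed. For variable-star free queries, every mode can be added without affecting the NL data complexity or the ExpSpace bound. For unrestricted queries, every proper extension is at least NExpTime-hard for some fixed query. Evaluation then has an elementary bound exactly if the modes form a chain of equivalences. For example, offering "ignore case" and "ignore case and accents" gives an elementary language, whereas offering "ignore case" and "ignore accents" as independent options does not.

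Three questions remain.

1. If $\Theta$ is not a chain, we have not determined the exact data complexity of queries with a given number of variables.
2. For variable-star free queries over $\{\mathrm{id},\mathrm{len}\}$, the combined complexity is PSpace-hard over three letters by [7, Theorem 3], and it is in NExpTime by Theorem 1(b). We have not closed this gap.
3. Our classification covers reflexive relations that act letter by letter. It would be interesting to extend it to regular relations that need states, such as bounded Hamming distance.
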